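\documentclass[draftcls,journal,twoside,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Arikan}{Ar\i kan}
\newcommand{\Sasoglu}{\c{S}a\c{s}o\u{g}lu}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}
\title{Fast Polarization under List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under successive cancellation, a polar code of length $N$ has error probability roughly $2^{-\sqrt{N}}$. We determine how much a list of size $L$ can add. Fix a noisy binary-input symmetric channel with a finite output alphabet, and a positive rate below capacity. For \Arikan's kernel and $L<2^N$, the least error probability of any code under successive cancellation list decoding is $2^{-(N\log(L+1))^{1/2+o(1)}}$. More precisely, for every binary polarizing kernel we find the logarithm of this probability up to a constant factor, uniformly in $L$. Polarization-adjusted convolutional (PAC) codes of unrestricted constraint length attain it. One such code is nearly optimal for all list sizes at once, and the unavoidable loss is given by the law of the iterated logarithm. For \Arikan's kernel and $\log L=N^\alpha$, $0<\alpha<1$, we also find the best exponent of codes with a CRC at the end. It is strictly smaller.
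\end{abstract}

\section{Introduction}
The error probability of a polar code \cite{Arikan} under successive cancellation (SC) is governed by fast polarization. In practice, however, one uses the successive cancellation list (SCL) decoder \cite{TalVardy,DumerShabunov}. One also changes the code, by adding a cyclic redundancy check (CRC) \cite{TalVardy}, dynamically frozen bits \cite{TrifonovMiloslavskaya}, or a convolutional precoder \cite{ArikanPAC,YaoFazeliVardy}. This paper asks what fast polarization becomes when a list is allowed and the code is arbitrary.

Throughout, $W$ is a binary-input memoryless symmetric channel with a finite output alphabet and capacity $0<I(W)<1$. The kernel $G$ is an invertible binary $\ell\times\ell$ matrix. Its partial distance $D_t$ is the Hamming distance from row $t$ to the span of the later rows. We assume that $G$ is polarizing, that is, some $D_t$ exceeds $1$. Let
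\[
E\triangleq\frac1\ell\sum_{t=1}^\ell\log_\ell D_t\;,\qquad
\sigma^2\triangleq\frac1\ell\sum_{t=1}^\ell(\log_\ell D_t-E)^2\;.
\]
Rows $2,\ldots,\ell$ span a hyperplane, so $D_1=1$. Hence $0<E<1$ and $\sigma>0$. For \Arikan's kernel $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ we have $E=\sigma=1/2$. Logarithms with no base shown are binary.

If $U$ is uniform and $UG^{\otimes k}$ is sent over $W$ with output $Y$, the $i$th synthetic channel maps $U_i$ to $(Y,U_1^{i-1})$. We label these channels $W_b$, with $b\in\{1,\ldots,\ell\}^k$ in lexicographic order. Let $B_0,B_1,\ldots$ be independent and uniform on $\{1,\ldots,\ell\}$, and let $Z_k$ be the Bhattacharyya parameter of $W_{B_0\cdots B_{k-1}}$. Fast polarization was established in \cite{ArikanTelatar,KSU,Sasoglu}. Tal \cite[Lemma~2]{Tal} showed that it holds at all late times simultaneously.

\begin{lemm}[\cite{Tal}]
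\label{lemm:tal}
For $0<\beta<E$,
\begin{equation}
\label{eq:tal}
\lim_{k_0\to\infty}\prob[\mbox{$Z_k\leq2^{-\ell^{\beta k}}$ for all $k\geq k_0$}]=I(W)\;.
\end{equation}
\end{lemm}

The analysis of SC at length $N=\ell^n$ uses only the time $k=n$. We will see that the other times have a meaning as well: the best error probability with list size $L$ is set by the law of $Z_k$ at the time $k$ for which $\ell^k\approx N/\log L$. An event of the type in (\ref{eq:tal}) then decides whether one code can be good for all list sizes.

SCL decoding is defined for every code $\cC\subseteq\F^N$, linear or not. A \emph{path} of depth $t$ is a prefix $u_1^t$ of a vector $u$ with $uG^{\otimes n}\in\cC$. Its metric is
\begin{equation}
\label{eq:metric}
m_t(y|u_1^t)\triangleq2^{-(N-t)}\sum_{u_{t+1}^N\in\F^{N-t}}W^N(y|uG^{\otimes n})\;.
\end{equation}
At each depth, the decoder extends its paths and keeps the $L$ extensions of largest metric. At depth $N$ it outputs the best one. Ties are broken lexicographically. Let $P_e(\cC,L)$ be the error probability for a uniform codeword, and let $P^*(N,R,L)$ be its minimum over all codes of rate at least $R$.

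Given $\cA\subseteq\{1,\ldots,N\}$ and an upper triangular matrix $T$ with unit diagonal, let
\[
\cC(\cA,T)\triangleq\{vTG^{\otimes n}:\mbox{$v_i=0$ for all $i\notin\cA$}\}\;.
\]
This is a \emph{PAC code} \cite{ArikanPAC} if $T$ is Toeplitz. We put no bound on the constraint length. For $1\leq L<2^N$, write
\begin{equation}
\label{eq:wkappa}
w\triangleq\log(L+1)\;,\qquad\kappa\triangleq\log_\ell(N/w)\;.
\end{equation}
Let $Q$ be the standard Gaussian tail function. Our main result is the following.

\begin{theo}
\label{theo:main}
Fix $W$, $G$, and $0<R<I(W)$. There are $c,C>0$ such that for all large $N=\ell^n$ and all $1\leq L<2^N$,
\[
c\,\Psi\leq-\log P^*(N,R,L)\leq C\,\Psi\;,\qquad\mbox{where}\quad
\Psi\triangleq N^E\,w^{1-E}\;\ell^{\,\sigma Q^{-1}(R/I(W))\sqrt{\kappa}}\;.
\]
The left inequality is attained by a PAC code.
\end{theo}

Consider \Arikan's kernel. With $L=N^{\Theta(1)}$, the best code multiplies the value of $-\log P_e$ under SC by $\Theta(\sqrt{\log N})$. So no precoder improves the exponent $1/2$ with a polynomial list. For an error probability of $2^{-N^\beta}$ with $1/2<\beta<1$, the least sufficient list size has $\log L=N^{2\beta-1+o(1)}$. An exponentially small error probability requires an exponentially large list.

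The code in Theorem~\ref{theo:main} depends on $L$. The next theorem shows that it must, and gives the price of using a single code. Let
\[
\varphi(x)\triangleq\sigma\sqrt{2x\ln\ln(x+3)}\;.
\]
For $a>0$, call a sequence of codes $\cC_N$ \emph{$a$-universal} if there is a $c>0$ such that, for all large $N$,
\begin{equation}
\label{eq:universal}
-\log P_e(\cC_N,L)\geq c\,N^E\,w^{1-E}\;\ell^{-a\varphi(\kappa)}\quad\mbox{for all $1\leq L<2^N$}\;.
\end{equation}

\begin{theo}
\label{theo:universal}
If $a>1$ and $R<I(W)$, there is an $a$-universal sequence of PAC codes of rate at least $R$. If $a<1$, the rate of every $a$-universal sequence of codes tends to $0$.
\end{theo}

With a universal code, the list can be enlarged on demand, as in the adaptive decoder of \cite{LiShenTse}. The exponentially large list is then rarely needed.

\begin{coro}
\label{coro:adaptive}
For every $R<I(W)$, there are PAC codes of rate at least $R$ and an adaptive SCL decoder with error probability $2^{-\Omega(N)}$ that performs $O(N\log^3N)$ arithmetic operations on average.
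\end{coro}

Finally, we ask whether a CRC could replace the convolution. Call a code \emph{terminally checked} if it has the following form. The message bits are placed in a set $\cA$ of positions of $u$, the other positions before $\max\cA$ are zero, and the positions after $\max\cA$ are arbitrary functions of the message. This covers the CRC-aided codes of \cite{TalVardy}, with any information set and any CRC length. Let $P^{\mathrm{term}}(N,R,L)$ be the minimum of $P_e(\cC,L)$ over such codes of rate at least $R$. Let $h$ be the binary entropy function.

\begin{theo}
\label{theo:crc}
Let $G$ be \Arikan's kernel. Fix $0<R<I(W)$ and $0<\alpha<1$, and let $\log L=N^{\alpha+o(1)}$. Then
\[
-\log P^{\mathrm{term}}(N,R,L)=N^{\beta+o(1)}\;,\quad\mbox{where $\beta\in(1/2,1)$ solves}\quad\beta\,h\!\left(\frac1{2\beta}\right)=\alpha\;.
\]
This exponent is attained with a CRC of growing length. It is strictly smaller than the exponent $(1+\alpha)/2$ of Theorem~\ref{theo:main}.
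\end{theo}

For example, when $\log L=\sqrt N$, the exponents are $\beta\approx0.647$ for a CRC and $0.75$ for a PAC code.

The closest earlier result is that of Hassani, Mori, Tanaka, and Urbanke \cite{HMTU}. For polar codes and $L=1$, they obtained $\Psi$ up to a factor $\ell^{o(\sqrt n)}$. Li, Xing, and Shen \cite{LiXingShen} showed that the bound $2^{-N^\beta}$, $\beta<1/2$, persists under SCL decoding. Mondelli, Hassani, and Urbanke \cite{MHU} studied lists of fixed size in a different regime, in which the error probability is fixed and the rate approaches capacity. Co\c{s}kun and Pfister \cite{CoskunPfister} related the list size needed on average to a conditional entropy, and remarked that this describes typical events rather than rare ones. Ivanov and Urbanke \cite{IvanovUrbanke} showed that certain highly symmetric codes need exponential lists. An approximate model of CRC-aided decoding appears in \cite{WangEtAl}. We are not aware of earlier matching bounds on the error exponent for a growing list.

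Several of our tools are borrowed. We view a polar code as a generalized concatenated code, as in \cite{Trifonov}. The restriction on the decoder in our converse is modeled on that of Jacobs and Berlekamp \cite{JacobsBerlekamp}. The use of outer codes to improve the exponent goes back to \cite{BakshiJaggiEffros,MahdavifarEtAl}. Those schemes beat the exponent $1/2$ in polynomial time by decoding the outer codes algebraically. Thus our converse is a limit on successive decoding with a list, and not on all efficient decoders. Our codes are found by random choice, and we do not claim an efficient construction.

Section~\ref{sec:lemmas} states three lemmas, which are proved in Sections~\ref{sec:walk}--\ref{sec:pac}. Theorems~\ref{theo:main} and~\ref{theo:universal} are deduced in Sections~\ref{sec:main} and~\ref{sec:universal}. Sections~\ref{sec:adaptive} and~\ref{sec:crc} prove Corollary~\ref{coro:adaptive} and Theorem~\ref{theo:crc}.

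\section{Three Lemmas}
\label{sec:lemmas}
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $L$, or $k$. Write
\[
\lambda(b)\triangleq-\log Z(W_b)\;,\qquad\lambda_k\triangleq-\log Z_k\;,\qquad S_k\triangleq\sum_{i<k}\log_\ell D_{B_i}\;.
\]
The steps of the random walk $S_k$ lie in $[0,1]$, with mean $E$ and variance $\sigma^2$. It is shown in \cite{KSU} that $Z_k^{D_t}\leq Z_{k+1}\leq2^{\ell-t}Z_k^{D_t}$ when $B_k=t$. Hence
\begin{equation}
\label{eq:step}
D_{B_k}\lambda_k-\ell\leq\lambda_{k+1}\leq D_{B_k}\lambda_k\;,\qquad\mbox{and so}\quad\lambda_k\leq\lambda_0\ell^{S_k}\;.
\end{equation}
The first lemma sharpens Lemma~\ref{lemm:tal}, and adds an error term to the limit theorem of \cite{HMTU}.

\begin{lemm}
\label{lemm:walk}
The event $\cG=\{Z_k\to0\}$ has probability $I(W)$, and $\liminf_k\lambda_k\ell^{-S_k}>0$ almost surely on $\cG$. Moreover, for all $k\geq1$ and $x\geq0$,
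\begin{equation}
\label{eq:BE}
\left|\prob[\lambda_k\geq\ell^x]-I(W)\,Q\!\left(\frac{x-Ek}{\sigma\sqrt k}\right)\right|\leq\frac C{\sqrt k}\;,
\end{equation}
where $C$ depends only on $W$ and $G$.
\end{lemm}

Since $W$ is symmetric, there is an involution of its output alphabet that exchanges $W(\cdot|0)$ and $W(\cdot|1)$. For $x\in\F^N$, let $x\cdot y$ be the result of applying it to $y$ wherever $x$ equals $1$. If $Y$ is an output for the input $x'$, then $x\cdot Y$ is distributed as an output for $x+x'$.

For $0\leq k\leq n$, let $M_k\triangleq\ell^{n-k}$. Split $\{1,\ldots,N\}$ into consecutive intervals $J_b$ of length $M_k$, one for each $b\in\{1,\ldots,\ell\}^k$. We call $b$ a \emph{node} of level $k$. For $J=J_b$, let $u_{<J}$ be the part of $u$ before $J$. We will often use the following standard fact.
\begin{quote}
(F) Fix $u_{<J}$ and $u_J$, let the later entries of $u$ be uniform, and send $uG^{\otimes n}$. Then the output consists of $M_k$ independent parts. Part $p$ is the output of a binary-input channel whose input is bit $p$ of $u_JG^{\otimes(n-k)}$. This channel is determined by $u_{<J}$, and has Bhattacharyya parameter $Z(W_b)$.
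\end{quote}
Indeed, form the array whose row $b$ is $u_{J_b}G^{\otimes(n-k)}$. The codeword is obtained by applying $G^{\otimes k}$ to each column. The rows after $b$ are uniform. By symmetry, the rows before $b$ only relabel the outputs.

Our converse bounds apply to more than SCL. Say that a decoder has \emph{width} $L$ if there are sets $\cL_t(y)\subseteq\F^t$ of size at most $L$, for $1\leq t\leq N$, with two properties.
\begin{enumerate}
\item If the decoder outputs $\hat uG^{\otimes n}$, then $\hat u_1^t\in\cL_t(y)$ for all $t$.
\item $\cL_t(x\cdot y)=\cL_t(y)$ for every $x$ in the span of rows $t+1,\ldots,N$ of $G^{\otimes n}$.
\end{enumerate}
The second property says that pruning at depth $t$ ignores the constraints on later positions. SCL has width $L$, since replacing $y$ by $x\cdot y$ changes no metric of depth at most $t$. The same is true if the sum in (\ref{eq:metric}) is replaced by a maximum. The converse parts of all three theorems will be proved for all decoders of width $L$.

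Given a code $\cC$, let $UG^{\otimes n}$ be a uniform codeword. With $J=J_{B_0\cdots B_{k-1}}$, define
\[
\rho_k\triangleq\frac{H(U_J|U_{<J})}{M_k}\;,\qquad\Gamma_k\triangleq M_k(2\lambda_k+1)\;.
\]
These are functions of $B_0,\ldots,B_{k-1}$. By the chain rule, $\rho_0,\ldots,\rho_n$ is a $[0,1]$-valued martingale, and $\rho_0$ is the rate of $\cC$. By (\ref{eq:step}), the sequence $\Gamma_k$ is nonincreasing. Informally, $\Gamma_k$ is the cost for the channel to erase the whole node. The second lemma says that a node that is cheap to erase carries few bits.

\begin{lemm}
\label{lemm:converse}
If a decoder of width $L$ has error probability $P$ on $\cC$, then at every node of every level $k$,
\[
\rho_k\leq\frac{2w}{M_k}+P\,2^{\Gamma_k}\;.
\]
\end{lemm}

The third lemma turns an event of the type in (\ref{eq:tal}) into a code.

\begin{lemm}
\label{lemm:pac}
Let $\cK\subseteq\{0,\ldots,n\}$, and let $2\leq\mu_k\leq\Lambda_k$ for $k\in\cK$. There is a PAC code $\cC$ of rate at least
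\begin{equation}
\label{eq:rate}
\prob[\mbox{$\lambda_k\geq\Lambda_k$ for all $k\in\cK$}]-6\sum_{k\in\cK}\Ex\left[\sqrt{\mu_k/\lambda_k}\;;\;\lambda_k\geq\Lambda_k\right]
\end{equation}
such that
\begin{equation}
\label{eq:pacerror}
P_e(\cC,L)\leq2N^2\,2^{-M_k\mu_k/2}\quad\mbox{whenever $k\in\cK$ and $M_k\leq\log(L+1)$}\;.
\end{equation}
\end{lemm}

\section{Proof of Lemma~\ref{lemm:walk}}
\label{sec:walk}
We first show that the process leaves the middle of $[0,1]$ quickly. We then run the argument of \cite{Tal} from that random time on.

Let $H_k=1-I(W_{B_0\cdots B_{k-1}})$, which is a martingale. Let $t$ be the last index with $D_t\geq2$. The later rows of $G$ have partial distance $1$. By downward induction, they span the space of all vectors supported on some set of coordinates. Row $t$ has at least two ones outside this set. So, when $B_k=t$, the new channel is at least as good as two independent uses of the old channel with the same input.

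For independent copies $(X,Y)$ and $(X',Y')$ of a pair with $X$ binary and $H(X|Y)=H$, we have
\[
H(X+X'|Y,Y')\geq H+\alpha_0H(1-H)\;,
\]
where $0<\alpha_0\leq1$ is an absolute constant \cite{GuruswamiVelingker}. By symmetry and the chain rule, two uses with the same input leave the entropy $2H-H(X+X'|Y,Y')$. Therefore
\[
H_{k+1}\leq H_k-\alpha_0H_k(1-H_k)\quad\mbox{when $B_k=t$}\;.
\]

We follow the usual potential argument, as in \cite{GuruswamiVelingker}. Let $\psi(x)=\sqrt{x(1-x)}$, so that $\psi''=-1/(4\psi^3)$. For $0<H<1$ and $\delta=\alpha_0\psi(H)^2$, we have $\psi^2\leq2\psi(H)^2$ on $[H-\delta,H]$. So at every point of $[0,H-\delta]$, the function $\psi$ lies below its tangent at $H$ by at least $\delta^2/(24\psi(H)^3)=\alpha_0^2\psi(H)/24$. Averaging over $B_k$ and iterating gives
\begin{equation}
\label{eq:contraction}
\Ex[\psi(H_k)]\leq\eta^k\;,\qquad\eta\triangleq1-\frac{\alpha_0^2}{24\ell}\;.
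\end{equation}
Thus $H_k$ converges almost surely to $0$ or $1$. By the bounds $\log\frac2{1+Z}\leq I\leq\sqrt{1-Z^2}$ of \cite[Proposition~1]{Arikan}, $Z_k$ has the same limit. In particular, $\prob[\cG|B_0,\ldots,B_{k-1}]=1-H_k$ and $\prob[\cG]=I(W)$.

Choose $0<\theta<1$ with $\log_\ell(1-\theta)\geq-E/4$. Then choose $\epsilon>0$ so small that
\[
\log(1/\epsilon)\geq\ell/\theta\;,\qquad2^\ell\epsilon<1/2<(1-\epsilon)^\ell\;.
\]
Let $\nu_1$ and $\nu_2$ be the least nonnegative integers for which
\begin{IEEEeqnarray*}{ll}
Z_k\notin[\epsilon,1-\epsilon]\qquad&\mbox{for all $k\geq\nu_1$}\;,\\
S_k-S_{\lfloor k/2\rfloor}\geq\tfrac34E\lceil k/2\rceil\qquad&\mbox{for all $k\geq\nu_2$}\;.
\end{IEEEeqnarray*}
Both have exponentially decaying tails. This follows from a union bound over $k$, using (\ref{eq:contraction}) for $\nu_1$ and Hoeffding's inequality for $\nu_2$. By the choice of $\epsilon$, the process $Z_k$ cannot jump over $[\epsilon,1-\epsilon]$. So for $k\geq\nu_1$ we have $Z_k<\epsilon$ on $\cG$, and $Z_k>1-\epsilon$ off $\cG$.

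Now work on $\cG$. For $k\geq\nu_1$ we have $\ell\leq\theta\lambda_k$. As in \cite{Tal}, this lets us absorb the constant in (\ref{eq:step}):
\[
\lambda_{k+1}\geq(D_{B_k}-\theta)\lambda_k\geq(1-\theta)D_{B_k}\lambda_k\;.
\]
Applying this from time $\lfloor k/2\rfloor$ to time $k$ gives $\lambda_k\geq\ell^{Ek/4}$ for $k\geq\max(2\nu_1,\nu_2)$. For such $k$, (\ref{eq:step}) yields
\[
\lambda_{k+1}\geq(1-\ell^{1-Ek/4})D_{B_k}\lambda_k\;.
\]
Let $\nu=\max(2\nu_1,\nu_2,k_*)$, where the constant $k_*$ satisfies $\sum_{k\geq k_*}\ell^{1-Ek/4}\leq1/2$. Then $\prob[\nu>k]\leq Ce^{-ck}$, and
\begin{IEEEeqnarray}{ll}
\mbox{off $\cG$:}\quad&\lambda_k<1\quad\mbox{for all $k\geq\nu$}\;,\label{eq:off}\\
\mbox{on $\cG$:}&\lambda_j\geq1\quad\mbox{and}\quad\lambda_k\geq\tfrac12\lambda_j\ell^{S_k-S_j}\quad\mbox{for all $k\geq j\geq\nu$}\;.\label{eq:on}
\end{IEEEeqnarray}
Taking $j=\nu$ proves the claim about the limit inferior.

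We turn to (\ref{eq:BE}). By the Berry--Esseen theorem, $\prob[S_k\geq x]$ is within $C/\sqrt k$ of $Q((x-Ek)/(\sigma\sqrt k))$. In particular,
\begin{equation}
\label{eq:anti}
\prob[x\leq S_k\leq x+s]\leq\frac{C(1+s)}{\sqrt{k+1}}\quad\mbox{for all $k\geq0$, $s\geq0$, and real $x$}\;.
\end{equation}
It remains to compare $\prob[\lambda_k\geq\ell^x]$ with $I(W)\prob[S_k\geq x]$. We do so in two steps.

First, let $j=\lfloor k/2\rfloor$ and $\cG_j=\{\lambda_j\geq1\}$. On $\cG_j$, define $\xi=\log_\ell\lambda_j-S_j$. We claim that
\[
-\nu-1\leq\xi\leq\log_\ell\lambda_0\;.
\]
The upper bound is (\ref{eq:step}). If $\nu>j$, the lower bound follows from $S_j\leq j$. If $\nu\leq j$, then $\cG$ occurs by (\ref{eq:off}), and the lower bound follows from (\ref{eq:on}) started at time $\nu$. Hence $\Ex[\,|\xi|\,;\cG_j]\leq C$.

Suppose that $\nu\leq j$. Then $\cG_j$ coincides with $\cG$, and $\lambda_k\geq\ell^x$ implies $\cG$. On $\cG$, we have $S_k+\xi-1\leq\log_\ell\lambda_k\leq S_k+\xi$. So the events $\{\lambda_k\geq\ell^x\}$ and $\cG\cap\{S_k\geq x\}$ can differ only on
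\[
\{\nu>j\}\;\cup\;\big(\cG_j\cap\{|S_k-x|\leq|\xi|+1\}\big)\;.
\]
Condition on $B_0,\ldots,B_{j-1}$, which determine $\cG_j$ and $\xi$, and apply (\ref{eq:anti}) to $S_k-S_j$. This bounds the probability of the displayed event by $C/\sqrt k$.

Second, let $p_i=\prob[S_k\geq x|B_0,\ldots,B_{i-1}]$. By the orthogonality of martingale increments,
\[
\prob[\cG,\,S_k\geq x]-I(W)\prob[S_k\geq x]=\sum_{i<k}\Ex[(H_i-H_{i+1})(p_{i+1}-p_i)]\;.
\]
A step of the walk lies in $[0,1]$, so (\ref{eq:anti}) gives $|p_{i+1}-p_i|\leq C/\sqrt{k-i}$. By (\ref{eq:contraction}),
\[
\Ex|H_{i+1}-H_i|\leq\Ex|H_\infty-H_i|=2\,\Ex[H_i(1-H_i)]\leq\eta^i\;.
\]
Since $\sum_{i<k}\eta^i/\sqrt{k-i}\leq C/\sqrt k$, we obtain (\ref{eq:BE}).

\section{Proof of Lemma~\ref{lemm:converse}}
\label{sec:converse}
For a binary-input channel $V$, the Cauchy--Schwarz inequality gives $Z(V)^2\leq\sum_y\min_xV(y|x)\cdot\sum_y\max_xV(y|x)$. Thus
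\begin{equation}
\label{eq:overlap}
\sum_y\min_xV(y|x)\geq Z(V)^2/2\;.
\end{equation}

Fix a node $b$ of level $k$, and let $J=J_b$ and $t=\max J$. By the first property of the decoder,
\[
P\geq\prob[U_1^t\notin\cL_t(Y)]\;.
\]
By the second property, the right side does not change if $U_{t+1}^N$ is replaced by independent uniform bits. We make this replacement, so that (F) applies.

Condition on $U_{<J}=v$. Let $\underline W(y)$ be the product, over the $M_k$ channels in (F), of the smaller of the two likelihoods. Whatever the value of $U_J$, the output $y$ has probability at least $\underline W(y)$. By (\ref{eq:overlap}),
\[
\sum_y\underline W(y)\geq\left(Z(W_b)^2/2\right)^{M_k}=2^{-\Gamma_k}\;.
\]
Let $r(v)$ be the conditional probability that $U_J$ is not among its $L$ most probable values. For each fixed $y$, the set $\cL_t(y)$ omits values of $U_J$ whose total conditional probability is at least $r(v)$. Hence
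\[
P\geq2^{-\Gamma_k}\,\Ex[r(U_{<J})]\;.
\]
On the other hand, $H(U_J|U_{<J}=v)\leq1+\log L+M_k\,r(v)$. Average over $v$, divide by $M_k$, and use $1+\log L\leq2w$. The lemma follows.

\section{Proof of Lemma~\ref{lemm:pac}}
\label{sec:pac}
We first show that SCL is nearly as good as any procedure that learns the frozen values one at a time. Consider the following \emph{auxiliary experiment} for a code $\cC(\cA,T)$; a similar one is used in \cite{CoskunPfister}. The vector $V$ is uniform on $\F^N$, the word $VTG^{\otimes n}$ is sent, and $Y$ is received. Let $O_t$ consist of $Y$ and of the entries $V_i$ with $i\leq t$ and $i\notin\cA$.

\begin{lemm}
\label{lemm:transfer}
Suppose that for each $t<N$, some list of size at most $L_0$, computed from $O_t$, misses $V_1^t$ with probability at most $\epsilon$. Suppose also that some single guess, computed from $O_N$, misses $V$ with probability at most $\epsilon$. Then $P_e(\cC(\cA,T),L)\leq2N\epsilon$ for all $L\geq2L_0-1$.
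\end{lemm}
\begin{IEEEproof}
Since $T$ is triangular, $v_1^t$ and $(vT)_1^t$ determine each other. Among the $v_1^t$ that agree with the revealed entries, the posterior probability given $O_t$ is proportional to $m_t(Y|(vT)_1^t)$. Let $r_t$ be the number of them whose metric is at least that of $V_1^t$. Sort the posterior probabilities as $\pi_1\geq\pi_2\geq\cdots$, padding with zeros. If $r_t\geq2L_0$, the posterior probability of $V_1^t$ is at most $\pi_{2L_0}$. So
\[
\prob[r_t\geq2L_0|O_t]\leq L_0\pi_{2L_0}+\sum_{i>L_0}\pi_i\leq2\sum_{i>L_0}\pi_i\;.
\]
The last sum is the least conditional miss probability of a list of size $L_0$. Hence $\prob[r_t\geq2L_0]\leq2\epsilon$ for $t<N$. The same argument with $L_0=1$ gives $\prob[r_N\geq2]\leq2\epsilon$.

Write $Y=(VTG^{\otimes n})\cdot Y_0$, where $Y_0$ is an output for the zero word, independent of $V$. Then $r_t$ counts the $d_1^t$ supported on $\cA$ with $m_t(Y_0|(dT)_1^t)\geq m_t(Y_0|0)$. This does not involve $V$. So the same bounds hold when a codeword is sent. If $r_t\leq L$ for all $t<N$ and $r_N=1$, then SCL never discards the correct path, and selects it at the end.
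\end{IEEEproof}

We now construct the code. Let $T$ be the upper triangular Toeplitz matrix with first row $(1,g_1,\ldots,g_{N-1})$, where the $g_i$ are independent uniform bits. To \emph{freeze} a position is to exclude it from $\cA$. For each $k\in\cK$ and each node $b$ of level $k$, we freeze positions of $J_b$ as follows. All positions that are never frozen form $\cA$. Write $M=M_k$, and let $T_M$ be the leading $M\times M$ block of $T$. It equals the diagonal block of $T$ on $J_b$.

If $\lambda(b)<\Lambda_k$, freeze all of $J_b$. Otherwise, call a nonzero word $x\in\F^M$ \emph{light} if its weight is at most $M\mu_k/\lambda(b)$. Let $s$ be the number of light words. If $s=0$, do nothing. If $s\geq1$, freeze the last $\lceil\log s\rceil$ positions of $J_b$. Each light word equals $vT_MG^{\otimes(n-k)}$ for exactly one $v\in\F^M$, whose entries we index by $J_b$. If this $v$ vanishes on the last $\lceil\log s\rceil$ positions, freeze its first nonzero position as well. As a result, the \emph{outer code}
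\[
\cC_b\triangleq\{vT_MG^{\otimes(n-k)}:\mbox{$v$ is supported on $\cA\cap J_b$}\}
\]
contains no light word.

Let us count the frozen positions. The nodes that are frozen entirely account for the first term of (\ref{eq:rate}). Consider another node, with $s\geq1$, and fix a light word. Identify $\F^M$ with the ring $\F[z]/(z^M)$. Then $T_M$ is multiplication by a uniformly random unit, and so is $T_M^{-1}$. Hence the first nonzero position of $v$ is deterministic, and the entries after it are uniform. The probability that $v$ vanishes on the last $\lceil\log s\rceil$ positions is thus at most $1/s$. The expected number of positions frozen on behalf of $b$ is therefore at most
\[
\lceil\log s\rceil+1\leq3\log(1+s)\leq6M\sqrt{\mu_k/\lambda(b)}\;.
\]
The last step holds because a Hamming ball of radius $\delta M$ has at most $2^{Mh(\min(\delta,1/2))}\leq2^{2M\sqrt\delta}$ words. Summing over nodes shows that the expected rate is at least (\ref{eq:rate}). Fix a $T$ for which the rate is at least this large.

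It remains to prove (\ref{eq:pacerror}). Fix $k\in\cK$. In the auxiliary experiment, let $U=VT$, and decode the nodes of level $k$ in order. Suppose that $V$ is known before $J=J_b$, and that the frozen entries in $J$ are revealed. Then $U_JG^{\otimes(n-k)}$ lies in a known coset of $\cC_b$. By (F) and the Bhattacharyya bound, maximum-likelihood decoding of this coset, given the true earlier entries, fails with probability at most
\[
\sum_{x\in\cC_b\setminus\{0\}}Z(W_b)^{\mathrm{wt}(x)}\leq2^M2^{-M\mu_k}\leq2^{-M\mu_k/2}\;.
\]
So for every multiple $t$ of $M$, including $t=N$, we can guess $V_1^t$ from $O_t$ with error probability at most $\epsilon=N2^{-M\mu_k/2}$. For any other $t$, take the guess at the preceding multiple of $M$ and list all its continuations. There are at most $L_0=2^{M-1}$ of them. Lemma~\ref{lemm:transfer} now gives (\ref{eq:pacerror}) for all $L\geq2^M-1$.

\section{Proof of Theorem~\ref{theo:main}}
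\label{sec:main}
Let $q=Q^{-1}(R/I(W))$ and $x_k=Ek+\sigma q\sqrt k$. By (\ref{eq:wkappa}), $\Psi=w\,\ell^{E\kappa+\sigma q\sqrt\kappa}$. So $M_k\ell^{x_k}$ is within a constant factor of $\Psi$ whenever $|k-\kappa|$ is bounded. Also, $\Psi\geq cN^{E/2}$. For each fixed real $\Delta$, as $k\to\infty$,
\begin{equation}
\label{eq:shift}
I(W)\,Q\!\left(q+\frac\Delta{\sigma\sqrt k}\right)=R-\frac{\gamma\Delta+o(1)}{\sqrt k}\;,\qquad\gamma\triangleq\frac{I(W)|Q'(q)|}\sigma>0\;.
\end{equation}
In both directions of the proof, all losses in rate will be $O(1/\sqrt k)$. By (\ref{eq:shift}), a constant shift $\Delta$ pays for them.

We start with achievability. Apply Lemma~\ref{lemm:pac} with $\cK=\{k\}$ and $\mu_k=\Lambda_k=\ell^{x_k-\Delta}$, where $k$ is large enough that $\mu_k\geq2$. By (\ref{eq:BE}), $\prob[\ell^x\leq\lambda_k<\ell^{x+1}]\leq C/\sqrt k$ for all $x\geq0$. So the expectation in (\ref{eq:rate}) is at most $\sum_{i\geq0}\ell^{-i/2}C/\sqrt k$. The rate is therefore at least
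\[
I(W)\,Q\!\left(q-\frac\Delta{\sigma\sqrt k}\right)-\frac{C_1}{\sqrt k}\;,
\]
where $C_1$ does not depend on $\Delta$. Fix $\Delta>C_1/\gamma$. By (\ref{eq:shift}), there is a constant $k_1$ such that the rate is at least $R$ for all $k_1\leq k\leq n$.

Given $L$, take $k=\max(\lceil\kappa\rceil,k_1)$. Then $M_k\leq w$ and $M_k\mu_k\geq c\Psi$. The factor $2N^2$ in (\ref{eq:pacerror}) is negligible, since $\Psi\geq cN^{E/2}$. This proves the left inequality.

For the converse, let a code of rate at least $R$ have error probability $P$ under a decoder of width $L$. Take $k=\lfloor\kappa\rfloor$, so that $w\leq M_k$. Assume for now that $k$ is large. Let $0\leq\Delta\leq\sqrt k$, put $\Gamma^*=3M_k\ell^{x_k+\Delta}$, and suppose that
\begin{equation}
\label{eq:suppose}
P\leq2^{-2\Gamma^*}\;.
\end{equation}
Let $\tau$ be the first time $i\leq k$ with $\Gamma_i\leq\Gamma^*$, and let $\tau=k$ if there is none. Write $F_j=\prob[\Gamma_{k-j}>\Gamma^*]$. Since $\Gamma_i$ is nonincreasing, the probability that there is no such time is $F_0$. In that case we use $\rho_\tau\leq1$. Otherwise, Lemma~\ref{lemm:converse} gives
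\[
\rho_\tau\leq2\ell^{\tau-k}+2^{-\Gamma^*}\;.
\]
For $0\leq j<k$, this second case occurs with $\tau=k-j$ with probability at most $F_{j+1}-F_0$. By optional stopping,
\begin{equation}
\label{eq:stopping}
R\leq\Ex[\rho_\tau]\leq F_0+2^{-\Gamma^*}+2\ell^{-k}+2\sum_{j=0}^{k-1}\ell^{-j}(F_{j+1}-F_0)\;.
\end{equation}

Let $j\leq\sqrt k+1$ and $x=x_k+\Delta-j$, which is nonnegative for large $k$. The event defining $F_j$ is $2\lambda_{k-j}+1>3\ell^x$. It contains $\{\lambda_{k-j}\geq\ell^{x+1}\}$ and is contained in $\{\lambda_{k-j}\geq\ell^x\}$. Moreover,
\[
\frac{x-E(k-j)}{\sigma\sqrt{k-j}}=q+\frac\Delta{\sigma\sqrt k}+O\!\left(\frac j{\sqrt k}\right)\;.
\]
So (\ref{eq:BE}) gives, uniformly in $\Delta$,
\[
F_j=I(W)\,Q\!\left(q+\frac\Delta{\sigma\sqrt k}\right)+O\!\left(\frac{1+j}{\sqrt k}\right)\;.
\]
The terms of (\ref{eq:stopping}) with $j>\sqrt k$ contribute $O(\ell^{-\sqrt k})$. Therefore
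\[
R\leq I(W)\,Q\!\left(q+\frac\Delta{\sigma\sqrt k}\right)+\frac{C_2}{\sqrt k}\;,
\]
where $C_2$ does not depend on $\Delta$. Fix $\Delta>C_2/\gamma$. By (\ref{eq:shift}), the last inequality fails for all $k$ beyond some constant $k_2$. For such $k$, (\ref{eq:suppose}) is false, and $-\log P<2\Gamma^*\leq C\Psi$.

If $k\leq k_2$, then $\Psi\geq cN$. By (\ref{eq:overlap}), the output laws of all codewords share a common part of mass at least $(Z(W)^2/2)^N$. There are at least two codewords, so every decoder has $P\geq\frac12(Z(W)^2/2)^N$. Thus $-\log P\leq C\Psi$ in this case too.

\section{Proof of Theorem~\ref{theo:universal}}
\label{sec:universal}
The right side of (\ref{eq:universal}) equals $c\,w\,\ell^{E\kappa-a\varphi(\kappa)}$. By the law of the iterated logarithm,
\begin{equation}
\label{eq:LIL}
\liminf_{k\to\infty}\frac{S_k-Ek}{\varphi(k)}=-1\quad\mbox{almost surely}\;.
\end{equation}
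In both parts, choose $a'$ strictly between $a$ and $1$, and let $\Lambda_k=\ell^{Ek-a'\varphi(k)}$.

Suppose first that $a>1$. By Lemma~\ref{lemm:walk} and (\ref{eq:LIL}), almost surely on $\cG$ we have $\lambda_k\geq\Lambda_k$ for all large $k$. Since $\Lambda_k\to\infty$, this gives the analogue of (\ref{eq:tal}),
\[
\lim_{k_1\to\infty}\prob[\mbox{$\lambda_k\geq\Lambda_k$ for all $k\geq k_1$}]=I(W)\;.
\]
Apply Lemma~\ref{lemm:pac} with $\cK=\{k_1,\ldots,n\}$ and $\mu_k=\Lambda_k/k^4$. The subtracted term in (\ref{eq:rate}) is at most $6\sum_{k\geq k_1}k^{-2}$. Fix the constant $k_1$ so large that the rate is at least $R$, and that $\mu_k\geq\max(2,\ell^{Ek-a\varphi(k)})$ for all $k\geq k_1$. The resulting code does not depend on $L$.

Given $L$, use (\ref{eq:pacerror}) with $k=\max(\lceil\kappa\rceil,k_1)$. As $|k-\kappa|$ is bounded and $\varphi$ is uniformly continuous, we have $M_k\mu_k\geq c\,w\,\ell^{E\kappa-a\varphi(\kappa)}$. This is at least $cN^{E/2}$, so the factor $2N^2$ is again negligible. Hence (\ref{eq:universal}) holds.

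Now suppose that $a<1$, and that (\ref{eq:universal}) holds, with any decoders of width $L$ in place of SCL. Fix constants $k_1<k_2$, and let $n$ be large. For $k_1\leq k\leq k_2$, consider the list size with $w=\lfloor M_k/k\rfloor$. Then $w\geq M_k/(2k)$ and $k\leq\kappa\leq k+\log_\ell(2k)$. Since $a<a'$ and $\log k=o(\varphi(k))$, the error probability $P$ for this list size satisfies
\[
-\log P\geq6M_k\Lambda_k\;,
\]
provided that $k_1$ is large. We may also assume that $\Lambda_k\geq1$ for $k\geq k_1$.

Let $\tau$ be the first $k\in[k_1,k_2]$ with $\lambda_k\leq\Lambda_k$, and let $\tau=k_2$ if there is none. If there is such a $k$, then $\Gamma_\tau\leq3M_\tau\Lambda_\tau$. Lemma~\ref{lemm:converse}, with the list size chosen for level $\tau$, then gives $\rho_\tau\leq2/k_1+2^{-M_{k_2}}$. By optional stopping, the limit superior of the rates is at most
\[
\frac2{k_1}+\prob[\mbox{$\lambda_k>\Lambda_k$ for all $k_1\leq k\leq k_2$}]\;.
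\]
Since $a'<1$, (\ref{eq:step}) and (\ref{eq:LIL}) show that almost surely $\lambda_k\leq\Lambda_k$ infinitely often. So the probability above tends to $0$ as $k_2\to\infty$. Letting $k_1\to\infty$ afterwards completes the proof.

\section{Proof of Corollary~\ref{coro:adaptive}}
\label{sec:adaptive}
Take the PAC codes of Theorem~\ref{theo:universal} with $a=2$. By (\ref{eq:universal}), there is a $c_0>0$ such that
\begin{equation}
\label{eq:allL}
P_e(\cC_N,L)\leq2^{-c_0w(N/w)^{E/2}}\quad\mbox{for all $1\leq L<2^N$}\;.
\end{equation}
In particular, maximum-likelihood decoding has error probability $\epsilon\leq2^{-c_0N}$.

We need a test that recognizes the transmitted word $X$. Let $\pi_1\geq\pi_2\geq\cdots$ be the posterior probabilities of the codewords, so that $\Ex[1-\pi_1]=\epsilon$. Suppose that another codeword has at least $2^{-c_0N/2}$ times the likelihood of $X$. Then either $X$ is not the first codeword in this order, or it is and $\pi_1\leq2^{c_0N/2}(1-\pi_1)$. So this event has probability at most $(1+2^{c_0N/2})\epsilon$.

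Let $H_W$ be the entropy of $W(\cdot|0)$. Call a codeword $x$ \emph{acceptable} if $\log W^N(Y|x)\geq-N(H_W+c_0/4)$. By Hoeffding's inequality, $\log W^N(Y|X)$ is within $c_0N/4$ of $-NH_W$, except with exponentially small probability. Hence, for some $c_1>0$, the word $X$ is the only acceptable codeword except with probability $2^{-c_1N}$.

Choose $0<\delta<1$ with $\delta\leq c_1/2$ and $c_0\delta^{-E/2}\geq2$. In round $w=1,2,\ldots,\lfloor\delta N\rfloor$, run SCL with $L=2^w-1$, and stop if its output is acceptable. Applying (\ref{eq:allL}) to the last round shows that the error probability is $2^{-\Omega(N)}$.

Round $w+1$ costs at most $2^wN^{O(1)}$ operations. It is reached with probability at most $2^{-c_1N}+2^{-c_0w(N/w)^{E/2}}$. By the choice of $\delta$, all rounds after the first have total expected cost at most
\[
N^{O(1)}\left(2^{-c_1N/2}+2^{-c_0N^{E/2}/2}\right)=o(1)\;.
\]
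The first round is SC decoding, which costs $O(N\log N)$, together with the online computation of $vT$. For the latter, process the first half of the positions recursively, add its contribution to the second half by one fast polynomial multiplication, and process the second half recursively \cite{FischerStockmeyer}. This costs $O(N\log^3N)$.

\section{Proof of Theorem~\ref{theo:crc}}
\label{sec:crc}
Here $\ell=2$. For $1/2\leq x\leq1$, let
\[
f(x)\triangleq x\,h\!\left(\frac1{2x}\right)=x\log x+\tfrac12-(x-\tfrac12)\log(x-\tfrac12)\;.
\]
Its derivative $\log\frac x{x-1/2}$ is positive and strictly decreasing. Also, $f(1/2)=0$ and $f(1)=1$. So $f(\beta)=\alpha$ has a unique solution. Strict concavity gives $\alpha>2\beta-1$, that is, $\beta<(1+\alpha)/2$.

Identify the index $i$ with the set $s\subseteq\{1,\ldots,n\}$ of positions of ones in the binary expansion of $i-1$. Call $|s|$ the \emph{weight} of the index. Row $s$ of $G^{\otimes n}$ is supported on the subsets of $s$.

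We begin with the converse, in which the channel erases a subcube. Subcubes play the same role for the generalized Hamming weights of Reed--Muller codes \cite{Wei}. Fix $\beta<\beta'<1$, and let $m=\lceil\beta'n\rceil$. For large $n$, at least $RN/2$ indices $s\in\cA$ have weight within $n^{2/3}$ of $n/2$. A uniformly random $m$-subset of $\{1,\ldots,n\}$ contains such an $s$ with probability
\[
\binom m{|s|}\Big/\binom n{|s|}\geq N^{f(\beta')-1-o(1)}\;.
\]
So some $m$-subset contains $d\geq N^{f(\beta')-o(1)}$ members of $\cA$. Since $f(\beta')>\alpha$, we have $2^d\geq2L$ for large $n$. The corresponding $d$ rows are supported on a common set of $2^m$ coordinates.

Let $t=\max\cA$. As in Section~\ref{sec:converse}, a decoder of width $L$ errs with probability at least $\prob[U_1^t\notin\cL_t(Y)]$, and this does not change if $U_{t+1}^N$ is set to zero. Condition on all message bits except the chosen $d$. There remain $2^d$ equally likely input words, with distinct prefixes $u_1^t$, that agree outside $2^m$ coordinates. By (\ref{eq:overlap}), their output laws share a common part of mass at least $(Z(W)^2/2)^{2^m}$. Every list omits at least half of these prefixes. The error probability is thus at least $\frac12(Z(W)^2/2)^{2^m}\geq2^{-CN^{\beta'}}$. Letting $\beta'$ decrease to $\beta$ proves the converse.

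For achievability, we need to count paths that pass near a given word. For complete words, this is the list size problem for Reed--Muller codes, studied in \cite{KaufmanLovettPorat}. We prove the form that we need. Fix $p\geq1$, and let
\[
\zeta\triangleq2^p-1\;,\qquad\Phi(r,\omega)\triangleq(2r)^p\zeta^{-\omega}\;.
\]

\begin{lemm}
\label{lemm:count}
Let $0\leq m\leq n$, $0\leq r\leq2^n$, $1\leq t\leq2^m$, and $\omega$ be integers, and let $z\in\F^{2^m}$. Consider all $u$ such that $uG^{\otimes m}$ is within distance $r$ of $z$, and $u_i=0$ for every index $i\leq t$ of weight less than $\omega$. These $u$ have at most $2^{(n+2)^3(1+\Phi(r,\omega))}$ distinct prefixes $u_1^t$.
\end{lemm}
\begin{IEEEproof}
For $m\geq1$, split $u=(u',u'')$ and $z=(z',z'')$ into halves. With $G'=G^{\otimes(m-1)}$,
\begin{equation}
\label{eq:plotkin}
uG^{\otimes m}=\big((u'+u'')G',\;u''G'\big)\;.
\end{equation}
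Let $\mathcal R(m,\omega)$ be the span of the rows of $G^{\otimes m}$ whose indices have weight at least $\omega$. This is a Reed--Muller code, with minimum distance at least $2^\omega$.

First let $t=2^m$. We show by induction on $m$ that the logarithm of the count is at most
\begin{equation}
\label{eq:full}
(m+1)(n+2)\,\Phi(r,\omega)\;.
\end{equation}
If $r=0$ or $2r<2^\omega$, the count is at most $1$. Otherwise $\Phi(r,\omega)\geq1$, which also settles $m=0$. Let $m\geq1$. By (\ref{eq:plotkin}), both halves of a codeword lie in $\mathcal R(m-1,\omega-1)$. Given one half, the other lies in a coset of $\mathcal R(m-1,\omega)$. Specify a half whose distance $r_0$ from the corresponding half of $z$ is at most $r/2$, and specify $r_0$. There are at most $r+2\leq2^{n+2}$ choices. The other half is at distance at most $r-r_0$. So the logarithm of the count is at most
\[
n+2+m(n+2)\max_{r_0\leq r/2}\big[\Phi(r_0,\omega-1)+\Phi(r-r_0,\omega)\big]\;.
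\]
With $\delta=r_0/r$, the bracket equals $\Phi(r,\omega)\big(\zeta\delta^p+(1-\delta)^p\big)$. The last factor is convex in $\delta$, and equals $1$ at both $\delta=0$ and $\delta=1/2$. So it is at most $1$, and (\ref{eq:full}) follows.

For general $t$, we show by induction on $m$ that the logarithm of the count is at most
\[
(m+1)\big(1+(n+1)(n+2)\Phi(r,\omega)\big)\;,
\]
which implies the lemma. This is clear for $m=0$. For $m\geq1$, (\ref{eq:plotkin}) shows that $u'G'$ is within distance $r$ of $z'+z''$. If $t\leq2^{m-1}$, apply the induction hypothesis to $u'$. Otherwise, let $t'=t-2^{m-1}$. Specify $u'$, for which (\ref{eq:full}) bounds the number of choices. Then use one bit to specify a half of (\ref{eq:plotkin}) that is at distance at most $\lfloor r/2\rfloor$. Finally, specify the first $t'$ entries of the corresponding vector, $u'+u''$ or $u''$. These data determine $u_1^t$. The last $t'$ specified entries vanish on indices of weight less than $\omega-1$, so the induction hypothesis applies to them. Since $\Phi(\lfloor r/2\rfloor,\omega-1)\leq\Phi(r,\omega)$, the bound follows.
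\end{IEEEproof}

Now fix $1/2<\beta'<\beta$, and define $p\geq1$ by $2^p=\beta'/(\beta'-1/2)$. Substitution gives
\begin{equation}
\label{eq:legendre}
p\beta'-\tfrac12\log\zeta=f(\beta')\;.
\end{equation}
Let $r=\lceil N^{\beta'}\rceil$, $k=\lceil4\log n\rceil$, and $\omega=\lfloor n/2-n^{2/3}\rfloor$. Call a node $b$ of level $k$ \emph{good} if $Z(W_b)\leq1/(2N)$. Since $2^{k/3}\geq n+1$ for large $n$, Lemma~\ref{lemm:tal} shows that the fraction of good nodes is at least $I(W)-o(1)$. Let $\cA'$ be the set of indices of weight at least $\omega$ that lie in good nodes. Then $|\cA'|\geq(I(W)-o(1))N$.

Let $U$ be uniform, and send $UG^{\otimes n}$. For each $t$, we build a list for $U_1^t$ from $Y$ and the entries $U_i$ with $i\leq t$ and $i\notin\cA'$. Go through the nodes of level $k$ in order, stopping at position $t$. In a node that is not good, all entries are revealed. In a good node $J=J_b$, treat each candidate for $U_{<J}$ as correct, and make a maximum-likelihood decision on each of the $M_k$ channels in (F). This gives a word $z$. Extend the candidate through $J$, or up to $t$, in every way that agrees with the revealed entries and has a completion $u_J$ with $u_JG^{\otimes(n-k)}$ within distance $r$ of $z$.

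For the correct candidate, given $U_J$, the decisions err independently, each with probability at most $1/(2N)$. So more than $r$ errors occur with probability at most $(M_k/2N)^r\leq2^{-r}$. The list thus misses $U_1^t$ with probability at most $2^{k-r}$.

An index of $\cA'$ has at least $\omega-k$ ones among its last $n-k$ digits. The revealed entries can be made zero by translating $z$. Hence Lemma~\ref{lemm:count}, with $m=n-k$ and $\omega-k$ in place of $\omega$, bounds the number of extensions of a candidate in one node. There are $2^k=n^{O(1)}$ nodes. By (\ref{eq:legendre}), all the lists have size at most $L_0$, where
\[
\log L_0=\left\lceil2^k(n+2)^3\big(1+\Phi(r,\omega-k)\big)\right\rceil=N^{f(\beta')+o(1)}\;.
\]
Since $f(\beta')<\alpha$, we have $L\geq2L_0$ for large $n$.

It remains to add the CRC. Let $d=r+\log L_0+n+1$, which is $o(N)$. Place the message in the set $\cA$ consisting of all but the last $d$ positions of $\cA'$. In those $d$ positions, place the CRC of the message with respect to a polynomial $g$ of degree $d$. Set all other positions to zero. This code is terminally checked, and has rate at least $R$ for large $n$. It equals $\cC(\cA,T)$, where $T$ adds the CRC of $v_{\cA}$ to the $d$ check positions and leaves the other positions unchanged.

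In the auxiliary experiment for this code, $U=VT$ is uniform, and $O_t$ contains the entries used above. So the lists for $U_1^t$ give lists for $V_1^t$. In addition, $O_N$ contains the remainder modulo $g$ of the polynomial with coefficients $U_{\cA'}$. As the single guess, take a member of the final list with this remainder.

Following Rabin \cite{Rabin}, choose $g$ uniformly among the irreducible polynomials of degree $d$, independently of $U$ and $Y$. There are at least $2^d/(2d)$ of them. A nonzero polynomial of degree less than $N$ is divisible by at most $N/d$ of them. The list for $U$ does not depend on $g$. So a wrong member has the right remainder with probability at most $L_0\cdot2N2^{-d}\leq2^{-r}$. Hence, for some $g$, the single guess errs with probability at most $(2^k+1)2^{-r}$. Lemma~\ref{lemm:transfer} gives
\[
P^{\mathrm{term}}(N,R,L)\leq2N(2^k+1)\,2^{-N^{\beta'}}\;.
\]
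Letting $\beta'$ increase to $\beta$ completes the proof.

\end{document}
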